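\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LW}{\mathtt{LW}}
\newcommand{\OBJ}{\mathtt{OBJ}}
\newcommand{\UE}{\mathtt{UE}}
\newcommand{\REV}{\mathtt{REV}}
\newcommand{\LPA}{\mathrm{LPA}}

\begin{document}

\title{Beyond Indifference: Limits of Liquid Payments\\ When Sellers Prefer to Pay Less}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Liquid Payment Auction (LPA) of Li et al.\ (KDD 2025) maximizes a platform's objective, collects all liquid welfare as revenue, and is truthful for stock-constrained value maximizers. Its truthfulness requires that a seller who sells out be indifferent to her bill. We determine how much of this result survives when sellers break ties toward lower payments. We use the same fluid model, with tie-free rank scores and positive organic sales. Stocks are private and arbitrary, and ROI targets are private and lie within a factor $H$ of each other. In every such market, the best deterministic truthful mechanism loses a worst-case factor of exactly $H$ against LPA's revenue. The best universally truthful randomized mechanism loses a factor between $1+\frac12\ln H$ and $1.2+\frac12\ln H$. Revenue also conflicts with the platform objective. In a market with one seller, a universally truthful mechanism that guarantees a share $\alpha$ of LPA's revenue and a share $\lambda$ of its objective must satisfy $\lambda+\alpha(1+\frac12\ln H)\le1$, and a deterministic one cannot make both shares positive. Our Sawtooth Tariff Auction, which may withhold traffic, attains $\lambda+\alpha(1.2+\frac12\ln H)=1$ for any number of sellers. We also find the worst-case revenue loss for every restricted set of types up to a constant factor, and show what changes under truthfulness in expectation.
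\end{abstract}

\section{Introduction}

In the marketing service \emph{QuanZhanTui}, a seller submits a budget and a return-on-investment (ROI) target and competes for all of a platform's traffic. Li et al.~\cite{Li25} model her as a \emph{stock-constrained value maximizer}: she wants as many sales as her ROI target permits, up to a stock equal to her budget times that target. Their Liquid Payment Auction (LPA) achieves three things at its pacing equilibrium. It maximizes a weighted sum of liquid welfare and user experience, it charges each seller her entire liquid welfare, and it is truthful. The first two guarantees leave no room for improvement, so we examine the third. Can it be extended to sellers who care, however slightly, about money? If not, how much revenue and objective must be given up?

The question arises because of the stock. All ways of selling out within budget are equally good in the model of~\cite{Li25}, although they can differ greatly in cost.

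\begin{example}[{\sffamily SELLING OUT FOR LESS}]\label{ex:less}
A seller has goods worth $1{,}000{,}000$ and an ROI target of $5$, so her budget is $200{,}000$. Suppose that she sells out under LPA with pacing factor $0.4$. She is charged the whole budget. If she reports a budget of $80{,}000$ and a target of $12.5$, her reported stock is unchanged, and pacing factor $1$ reproduces her old bids. She wins the same impressions and saves $120{,}000$. \hfill$\square$
\end{example}

Call a seller \emph{thrifty} if she maximizes sales as before but prefers the cheaper of two outcomes with equal sales. This is the tie-breaking rule in the value maximizer model of Wilkens et al.~\cite{WCNT}. A thrifty seller never gives up a sale to save money. One might therefore hope to repair LPA by slightly reducing the traffic of sellers who offer less. With private stocks, no small deterministic change of this kind works.

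\begin{example}[{\sffamily BOUTIQUE AND WHOLESALER}]\label{ex:two}
Traffic is plentiful. A seller is either a boutique with stock $1$ and budget $100$, or a wholesaler with stock $10$ and budget $10$, in normalized units. If the wholesaler is given sales of at least $1$, the boutique can imitate her and sell out for at most $10$. If the wholesaler is given less, her ROI target caps her payment at $1$. Either way, one type pays at most a tenth of what LPA collects. \hfill$\square$
\end{example}

We find the full extent of this obstruction. Our results concern \emph{regular} markets, in which rank scores are positive and tie-free and every product has some organic sales. Stocks are arbitrary unless stated otherwise, and ROI targets lie within a factor $H>1$ of each other. Write
\[
R=1+\tfrac12\ln H .
\]
Shares are worst-case fractions of what LPA obtains from truthful reports. Outside Section~\ref{sec:lottery}, randomized mechanisms must be truthful for every random seed. Our mechanisms assume that the platform may withhold traffic, including organic traffic. The contributions are as follows.
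\begin{itemize}
\item We bound the attainable revenue in \emph{every} regular market. The optimal share for thrifty sellers is exactly $1/H$ for deterministic mechanisms, and lies between $1/(R+0.2)$ and $1/R$ for randomized ones (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The bound $1/R$ holds even when types are independent draws from a known prior. For large $H$, the optimal share is about twice the classical guarantee $1/(1+\ln H)$ of a random unit price.
\item We find the worst-case trade-off between the revenue share $\alpha$ and the objective share $\lambda$, with the same precision. A one-seller market forces $\lambda+\alpha R\le1$, and forces $\alpha\lambda=0$ for deterministic mechanisms (Theorem~\ref{thm:obj}). Our Sawtooth Tariff Auction attains $\lambda+\alpha(R+0.2)=1$ in every regular market. If $\lambda$ measures liquid welfare alone, every regular market still forces $\alpha\ln(\alpha H)\le2(1-\lambda)$ (Theorem~\ref{thm:lw}).
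\item We identify the source of the loss. For any restricted set of types, the optimal revenue share in the worst regular market is $\Theta(1/d)$. Here $d$ is the length of the longest sequence of types along which stocks at least double and budgets at least halve (Theorem~\ref{thm:depth}).
\end{itemize}
Truthfulness for every seed is essential to these bounds. Section~\ref{sec:lottery} shows that a lottery over a seller's entire campaign nearly restores LPA's guarantees if thrifty sellers compare expectations. A logarithmic loss returns once payments carry any fixed positive weight.

\subsection{Related Work}

\textbf{Value maximizers and tie-breaking} were studied by Wilkens, Cavallo, Niazadeh and Taggart~\cite{WCNT}, whose work is the closest to ours after~\cite{Li25}. Our thrifty seller is their simple value maximizer with a capped linear valuation. For one private parameter, they characterize truthful payments as critical values and show that Bayesian optimal mechanisms discriminate by quantity. We use both ideas. They also point out that their tie-breaking rule separates their model from that of Fadaei and Bichler~\cite{FB}. To our knowledge, the cost of this rule for sellers with a private stock has not been determined before.

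\textbf{Revenue under financial constraints} is usually within a constant factor of first best in models without a stock. Balseiro et al.~\cite{BDMMZ21} obtain first-best revenue from value maximizers when values or ROI targets are public. Budgets are treated in~\cite{BDMMZ22,Xing,LXZ}. Liu, Shen and Wang~\cite{LSW} recently obtained half of first-best revenue with private budgets and ROI targets, for buyers whose utility is their uncapped value. Jiang and Skoulakis~\cite{JS} allow bidders to put weight on payments, and compare anonymous pricing with the optimal single-item mechanism. Our lower bounds show that a stock and the tie-breaking rule together rule out any constant share of first best for universally truthful mechanisms.

\textbf{Pricing with little information} supplies several of our tools. The guarantee $1/(1+\ln H)$ for a value in $[1,H]$, and the equal-revenue distribution that matches it, are classical; see~\cite{EM}. Random shifts of a geometric scale are standard in online search~\cite{KRT}. Optimal auctions for quasi-linear buyers with private demand caps are studied in~\cite{MV,DHP}. The main new ingredients here are the sawtooth tariff and a potential argument across stock sizes that nearly matches it.

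\section{Problem Formulation}

\textbf{Market.}
We use the fluid (Bayesian) formulation of~\cite[Section~4]{Li25} and measure all quantities per request. There are $n$ sellers and $m$ slots with exposure rates $\beta_1\ge\dots\ge\beta_m>0$. A request $q\sim D$ determines public sales values $v_i(q)\ge0$ and user experience values $e_i(q)\ge0$, all integrable. An \emph{allocation} chooses for each $q$ a fractional matching of sellers to slots, which may leave slots unused. If seller $i$ receives exposure $\xi_i(q)$, her \emph{sales} are $x_i=\E[v_i(q)\xi_i(q)]$. The total user experience is $\UE=\sum_i\E[e_i(q)\xi_i(q)]$, and it has weight $\kappa>0$.

For $b\in[0,H]^n$, let $\xi^b$ be the allocation that fills the slots in decreasing order of the \emph{rank scores} $b_iv_i(q)+\kappa e_i(q)$. Let $x(b)$ be its sales vector.

\begin{definition}[regular market]
A market is \emph{regular} if, for each $b\in[0,H]^n$, the rank scores are almost surely positive and distinct, and every seller has organic sales $x_i(0)>0$.
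\end{definition}

The first condition plays the role of the no-tie assumption in~\cite{Li25}. Both conditions hold, for instance, when $(v_i(q),e_i(q))_{i\in[n]}$ is distributed on $(0,1)^{2n}$ with a positive density. The \emph{unit market}, with $n=m=1$, $\beta_1=\kappa=1$ and $v_1\equiv e_1\equiv1$, is also regular. All markets below are regular.

\textbf{Seller model.}
A seller with budget $B$ and ROI target $\tau$ has \emph{stock} $S=\tau B$ and \emph{rate} $w=1/\tau$. We write her type as $\theta=(w,S)$, so that $B=wS$. After rescaling money and $\kappa$, the type set is
\[
\Theta_H=[1,H]\times(0,\infty).
\]
Given sales $x$ and a payment $p\ge0$, her \emph{realized sales} are $z=\min\{S,x\}$. The outcome is \emph{acceptable} if $p\le wz$. A \emph{thrifty} seller prefers acceptable outcomes to unacceptable ones. Among acceptable outcomes she prefers larger $z$, and at equal $z$ she prefers smaller $p$. Only this last clause is absent from~\cite{Li25}.

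\textbf{Mechanisms.}
A \emph{deterministic mechanism} maps reported types to an allocation and payments that are acceptable to the reported types. Since allocations are fractional, this already includes randomization within each request. The mechanism is \emph{truthful} if no thrifty seller strictly prefers the outcome of a misreport, whatever the others report. Our lower bounds need only a weaker property.

\begin{definition}[cost-proofness]
A deterministic mechanism is \emph{cost-proof} if, whatever the others report, no seller can obtain a strictly lower payment and weakly higher realized sales by misreporting.
\end{definition}

Such a misreport would give an acceptable outcome, so truthful mechanisms are cost-proof. So are mechanisms that are truthful for any other seller who likes sales and dislikes paying, such as a profit maximizer. A \emph{randomized mechanism} is a distribution over deterministic ones. We call it truthful, or cost-proof, if it is a distribution over mechanisms with that property.

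\textbf{Benchmark.}
The liquid welfare is $\LW=\sum_iw_i\min\{S_i,x_i\}$, and the platform objective is $\OBJ=\LW+\kappa\UE$. In our notation, a \emph{pacing equilibrium} of LPA is a vector $b\in\prod_i[0,w_i]$ such that, for every $i$,
\begin{equation}\label{eq:pe}
b_i>0\ \Rightarrow\ x_i(b)\le S_i,\qquad b_i<w_i\ \Rightarrow\ x_i(b)\ge S_i .
\end{equation}
The pacing factors are $b_i/w_i$. LPA uses the allocation $\xi^b$. Seller $i$ gets sales $x_i^*=x_i(b)$ and realized sales $y_i=\min\{S_i,x_i^*\}$, and she pays $w_iy_i$. Thus $\REV^{\LPA}=\LW^{\LPA}=\sum_iw_iy_i$, where $\REV$ denotes the total payment.

A mechanism has \emph{revenue share} $\alpha\in[0,1]$ if $\E[\REV]\ge\alpha\REV^{\LPA}$ at every type profile. The \emph{objective share} and \emph{liquid welfare share} are defined in the same way.

We need the following description of LPA. Its first part is essentially Theorems~4.2 and~4.4 of~\cite{Li25}. We include a short duality proof, in the spirit of~\cite{FPPE}, because the second part uses it.

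\begin{lemma}\label{lem:supply}
For every profile with rates in $[0,H]$ and positive stocks, the following hold.
\begin{enumerate}
\item A pacing equilibrium exists, and its allocation is the unique maximizer of $\OBJ$ up to null sets.
\item Fix a seller $i$ and the other types $\theta_{-i}$. There is a continuous nondecreasing \emph{supply curve} $X:[0,H]\to[0,\infty)$ such that, when her type is $(w,S)$,
\[
x_i^*=\max\bigl\{X(0),\min\{S,X(w)\}\bigr\},\qquad y_i=\min\{S,X(w)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1:}
By regularity, $\xi^b$ is the unique maximizer of $\sum_ib_ix_i+\kappa\UE$. Call the maximum $V(b)$. Regularity and dominated convergence make $x(b)$ continuous. Since $(b'-b)\cdot x(b)\le V(b')-V(b)\le(b'-b)\cdot x(b')$, the gradient of $V$ is $x(b)$. Hence a minimizer of $V(b)-\sum_ib_iS_i$ over $\prod_i[0,w_i]$ satisfies~\eqref{eq:pe}. Every allocation satisfies
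\begin{equation}\label{eq:dual}
w_i\min\{S_i,x_i\}\le b_ix_i+(w_i-b_i)S_i ,
\end{equation}
and~\eqref{eq:pe} gives equality for $\xi^b$. Summing over $i$ and adding $\kappa\UE$ shows that $\xi^b$ is the unique maximizer of $\OBJ$.

\textbf{Part 2:}
Along a convergent sequence of profiles, every limit point of the equilibria satisfies~\eqref{eq:pe} at the limit profile. By uniqueness, $x^*$ is therefore continuous in the profile. Let $X(w)$ be the value of $x_i^*$ when seller $i$ has rate $w$ and stock $\beta_1\E[v_i(q)]$, which her sales cannot exceed. The corresponding allocation maximizes $wx_i+W$, where $W$ is $\OBJ$ without her liquid welfare. Adding the optimality inequalities for $w$ and $w'$ gives $(w-w')(X(w)-X(w'))\ge0$. So $X$ is continuous and nondecreasing.

For a type $(w,S)$, set $b_i=w$ if $S\ge X(w)$, and otherwise set $b_i=0$ if $S\le X(0)$. In the remaining case choose $b_i\in(0,w)$ with $X(b_i)=S$. In each case the maximizer of $b_ix_i+W$ attains equality in~\eqref{eq:dual}, so it maximizes $\OBJ$. Thus $x_i^*=X(b_i)$, which gives both formulas.
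\end{proof}

\section{Sawtooth Tariff Auction}

This section defines the auctions that show our lower bounds to be nearly tight. Each starts from LPA's allocation, changes the payments, and possibly withholds some traffic.

\subsection{Auction Rules}

Fix a seller with supply curve $X$. For $0\le z\le X(H)$, her \emph{critical rate} is
\[
c(z)=\min\{w\in[0,H]:X(w)\ge z\}.
\]
It is nondecreasing, it does not depend on her report, and $c(z)\le w$ holds exactly when $z\le X(w)$. The \emph{critical rate auction} uses LPA's allocation and charges her $x_i^*c(x_i^*)$. This applies the pricing rule of~\cite{WCNT} to the supply curve.

A \emph{tariff} is a continuous nondecreasing function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. We use it as a nonlinear reserve price.

\begin{definition}[tariff auction]
Each seller is assigned a tariff $P$, which may depend on the other sellers' reports. Compute LPA's outcome, and then do the following for each seller $i$.
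\begin{enumerate}
\item Let $z_i=\max\{z\in[0,y_i]:P(z)\le w_iz\}$.
\item Scale down her exposure uniformly so that her sales equal $z_i$.
\item Charge her $\max\{P(z_i),\,z_ic(z_i)\}$.
\end{enumerate}
\end{definition}

Our main tariff has a unit price that is periodic in the logarithm of the quantity. Let
\[
Z=\bigl(\sqrt H+\sqrt{H-1}\bigr)^2,\qquad \Lambda=\ln Z+1+\frac1Z ,
\]
so that $4HZ=(1+Z)^2$. For a small $\epsilon>0$, define
\[
f(t)=\begin{cases}
4Ht/(1+t)^2, & 1\le t\le Z,\\
1, & Z\le t\le e^{\Lambda},\\
H^{(\ln t-\Lambda)/\epsilon}, & e^{\Lambda}\le t\le e^{\Lambda+\epsilon},
\end{cases}
\]
and extend $f$ to $(0,\infty)$ by $f(e^{\Lambda+\epsilon}t)=f(t)$. In each period, $f$ descends from $H$ to $1$, stays at $1$, and climbs steeply back to $H$. It is continuous, and $tf(t)$ increases on each piece. Hence $P_\sigma(z)=zf(z/\sigma)$, with $P_\sigma(0)=0$, is a tariff for every $\sigma>0$.

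\begin{definition}[STA]
The \emph{Sawtooth Tariff Auction} with parameter $\lambda\in[0,1]$ runs the critical rate auction with probability $\lambda$. Otherwise it draws $\ln\sigma$ uniformly from $[0,\Lambda+\epsilon)$ and runs the tariff auction with $P_\sigma$ for all sellers.
\end{definition}

\subsection{Theoretical Motivation}

A random flat unit price earns a large fraction of a seller's liquid welfare only when it lands just below her rate. A sawtooth crosses her rate twice per period, and each crossing earns revenue. If her stock lies just past the downward crossing, she sells out at a unit price slightly below her rate. If it lies just past the upward crossing, she gives up a little volume and pays her full rate. A period needs logarithmic length only about $\ln H$, because the unit price can fall almost as fast as the quantity grows. This suggests a share of about $2/\ln H$.

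The shape of $f$ makes the two contributions add up to the same total for every rate. If the downward crossing is at $t$, the upward crossing contributes about $1-1/t$. We therefore want $\int_t^{e^\Lambda}f(s)\,ds/s=(1+1/t)f(t)$, and differentiating gives $f(t)\propto t/(1+t)^2$. Theorem~\ref{thm:upper} makes this calculation precise.

\section{Theoretical Analysis}

We first establish the guarantees of these auctions. We then show that no cost-proof mechanism does substantially better.

\subsection{Truthfulness and Attainable Shares}

\begin{lemma}\label{lem:truthful}
The critical rate auction and every tariff auction are truthful. In a tariff auction, seller $i$ pays at least $P(z)$ for every $z\in[0,y_i]$ with $P(z)\le w_iz$.
\end{lemma}

\begin{proof}
Fix $\theta_{-i}$ and let $Q(z)=\max\{P(z),zc(z)\}$ on $[0,X(H)]$, taking $P\equiv0$ for the critical rate auction. The function $Q$ is nondecreasing, and every report leads to an outcome of the form $(x',Q(x'))$.

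Let the true type be $(w,S)$. The inequality $Q(z)\le wz$ holds exactly when $P(z)\le wz$ and $z\le X(w)$. By Lemma~\ref{lem:supply}, a truthful report thus yields realized sales
\[
z^*=\max\bigl\{z\le\min\{S,X(H)\}:Q(z)\le wz\bigr\}
\]
at payment $Q(z^*)$, which is acceptable. This includes the case $x_i^*>S$ of the critical rate auction, where $x_i^*=X(0)$ and $Q(x_i^*)=Q(S)=0$.

Suppose that $(x',Q(x'))$ is acceptable, and put $z'=\min\{S,x'\}$. Then $Q(z')\le Q(x')\le wz'$, so $z'\le z^*$. If $z'=z^*$, then $Q(x')\ge Q(z^*)$. Hence no misreport is strictly preferred. The last claim holds because $z\le z_i$ and $P$ is nondecreasing.
\end{proof}

\begin{theorem}\label{thm:upper}
In every regular market, the following hold.
\begin{enumerate}
\item The tariff auction with $P(z)=z$ is deterministic and truthful. It has revenue share $1/H$ and liquid welfare share $1$.
\item For $\epsilon$ small enough in terms of $H$, STA is truthful and has revenue share $(1-\lambda)/(R+0.2)$. It has objective share $\lambda$ and liquid welfare share $\lambda$.
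\end{enumerate}
\end{theorem}

\begin{proof}
Truthfulness follows from Lemma~\ref{lem:truthful}.

\textbf{Part 1:} Each seller gets $z_i=y_i$ and pays at least $y_i\ge w_iy_i/H$.

\textbf{Part 2:} With probability $\lambda$, STA uses LPA's allocation, which gives the last two shares. Now consider the tariff branch and a seller with rate $w$ and $y_i=y>0$. Reduce $y/\sigma$ by a power of $e^{\Lambda+\epsilon}$ to a number $t\in[1,e^{\Lambda+\epsilon})$. Then $\ln t$ is uniform. Let $t_w\in[1,Z]$ satisfy $f(t_w)=w$. We apply Lemma~\ref{lem:truthful} in two cases.

(a) $1\le t<t_w$. The preceding climb contains a point $t'\in[e^{-\epsilon},1]$ with $f(t')=w$. The quantity $z=yt'/t\le y$ has $P_\sigma(z)=wz$. So she pays at least $wy\cdot e^{-\epsilon}/t$.

(b) $t_w\le t\le e^\Lambda$. Here $f(t)\le w$, so she pays at least $P_\sigma(y)=yf(t)$.

Since $\Lambda-\ln Z=1+1/Z=4H/(1+Z)$, we have
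\[
\int_{t_w}^{e^\Lambda}f(t)\frac{dt}t=\frac{4H}{1+t_w}-\frac{4H}{1+Z}+\Lambda-\ln Z=\frac{4H}{1+t_w}=w\Bigl(1+\frac1{t_w}\Bigr).
\]
Her expected payment is therefore at least
\[
\frac{wy}{\Lambda+\epsilon}\Bigl[e^{-\epsilon}\Bigl(1-\frac1{t_w}\Bigr)+1+\frac1{t_w}\Bigr]\ge\frac{2e^{-\epsilon}}{\Lambda+\epsilon}\,wy .
\]
Finally, put $u=(1+1/Z)/2\in(\frac12,1)$. Then $H=Zu^2$, and
\[
\Lambda/2=\tfrac12\ln H+u-\ln u<\tfrac12\ln H+\tfrac12+\ln2<R+0.2 .
\]
Choosing $\epsilon$ small and summing over sellers completes the proof.
\end{proof}

\subsection{Lower Bounds for Revenue}

Fix a deterministic cost-proof mechanism, a seller, and the reports of the others. Write $x(\theta)$, $z(\theta)$ and $p(\theta)$ for her sales, realized sales and payment when she truthfully reports $\theta$. As in the taxation principle, define the \emph{induced price}
\[
P(z)=\inf\{p(\theta'):x(\theta')\ge z\}\in[0,\infty].
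\]
It is nondecreasing, but need not be finite or continuous. The report $\theta$ itself shows that $P(z(\theta))\le p(\theta)$, and cost-proofness gives the reverse inequality. Hence every type $\theta=(w,S)$ satisfies
\begin{equation}\label{eq:tax}
p(\theta)=P(z(\theta))\le wz(\theta),\qquad p(\theta)\le P(S).
\end{equation}
The next lemma is the core of the lower bounds.

\begin{lemma}\label{lem:grid}
For all $\eta,s>0$, there is a distribution $\mu$ on finitely many types in $\Theta_H$, all with stock at most $s$, with the following property. For every deterministic cost-proof mechanism, every seller and all reports of the others,
\[
\E_{(w,S)\sim\mu}\Bigl[\frac{p(w,S)}{wS}\Bigr]\le\frac1R+\eta .
\]
\end{lemma}

\begin{proof}
For positive integers $J$ and $N$, let $\rho=H^{1/J}$ and $\delta=1-1/\rho$. In this proof, subscripts on rates and stocks index the grid
\[
w_j=\rho^j\quad(0\le j\le J),\qquad S_k=s\rho^{k-N}\quad(1\le k\le N+1).
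\]
Take the equal-revenue weights $\nu_j=\delta$ for $j<J$ and $\nu_J=1$. They satisfy $\sum_{j\ge l}\nu_j/w_j=1/w_l$. Define
\[
r_{j,k}=\frac{p(w_j,S_k)}{w_jS_k},\qquad
g_{j,k}=\frac{\sup\{z\in[0,S_k]:P(z)\le w_jz\}}{S_k},\qquad
\pi_k=\frac{P(S_k)}{S_k}.
\]
Thus $g_{j,k}$ bounds the fraction of her stock that the type can afford to sell. It is nondecreasing in $j$. By~\eqref{eq:tax}, the set defining it contains $z(w_j,S_k)$, and
\begin{equation}\label{eq:basic}
r_{j,k}\le z(w_j,S_k)/S_k\le g_{j,k}\le1,\qquad r_{j,k}\le\pi_k/w_j .
\end{equation}
Let $O_k=\{j:w_j<\pi_k\}$ index the rates that cannot afford to sell out at stock $S_k$.

\textbf{Rates that can sell out:} We claim that, for every $l\in\{0,\dots,J\}$,
\begin{equation}\label{eq:in}
\sum_{j\ge l}\nu_jr_{j,k}\le\min\Bigl\{1,\frac{\pi_k}{w_l}\Bigr\}+\delta\sum_{j\in O_k}g_{j,k}.
\end{equation}
If $J\in O_k$, then all indices lie in $O_k$ and the minimum is $1$. The term $j=J$ is at most $1$, and each other term is at most $\delta g_{j,k}$. Otherwise, let $l'$ be the least index $j\ge l$ outside $O_k$. By~\eqref{eq:basic}, the terms with $j\ge l'$ sum to at most $\pi_k/w_{l'}\le\min\{1,\pi_k/w_l\}$. Each term with $l\le j<l'$ is at most $\delta g_{j,k}$. This proves~\eqref{eq:in}.

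\textbf{Rates that cannot sell out:} Consider the potential $\Phi_k=\sum_jg_{j,k}\in[0,J+1]$. We follow each term from $k$ to $k+1$.
\begin{itemize}
\item If $j\notin O_k$, then $g_{j,k}=1\ge g_{j,k+1}$.
\item If $\rho w_j<\pi_k$, then every $z\in[S_k,S_{k+1}]$ has $P(z)\ge\pi_kS_k>w_jS_{k+1}\ge w_jz$. No new quantity is affordable, so $g_{j,k+1}=g_{j,k}/\rho=(1-\delta)g_{j,k}$.
\item At most one index has $w_j<\pi_k\le\rho w_j$. For this index, $g_{j,k+1}-(1-\delta)g_{j,k}\le1+\delta-g_{j,k}\le1+\delta-g_{0,k}$.
\end{itemize}
The last bound is nonnegative, so we may include it whether or not that index exists. Summing gives
\begin{equation}\label{eq:out}
g_{0,k}+\delta\sum_{j\in O_k}g_{j,k}\le1+\delta+\Phi_k-\Phi_{k+1}.
\end{equation}

\textbf{Combining the bounds:} Add~\eqref{eq:in} with $l=0$ to~\eqref{eq:out}, use $r_{0,k}\le g_{0,k}$, and average over $k$. The potential telescopes, leaving
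\[
\frac1N\sum_{k=1}^N\Bigl(r_{0,k}+\sum_{j=0}^J\nu_jr_{j,k}\Bigr)\le2+\delta+\frac{J+1}N .
\]
The coefficients on the left sum to $2+J\delta$. Normalize them to obtain $\mu$, which does not depend on the mechanism. As $J\to\infty$, we have $\delta\to0$ and $J\delta\to\ln H$. Taking $J$ large and then $N$ large brings the normalized bound within $\eta$ of $2/(2+\ln H)=1/R$.
\end{proof}

\begin{theorem}\label{thm:lower}
In every regular market, the following hold.
\begin{enumerate}
\item For every $\eta>0$, there is a finitely supported prior $F$ on $\Theta_H$ such that, when types are drawn independently from $F$, every randomized cost-proof mechanism has $\E[\REV]\le(1/R+\eta)\,\E[\REV^{\LPA}]$. In particular, its revenue share is at most $1/R$.
\item Every deterministic cost-proof mechanism has revenue share at most $1/H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s=\min_ix_i(0)>0$. If all stocks are at most $s$, then $b=0$ satisfies~\eqref{eq:pe}. Every seller then sells out under LPA, and $\REV^{\LPA}=\sum_iB_i$.

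\textbf{Part 1:} Take $\mu$ from Lemma~\ref{lem:grid}, and let $F(w,S)$ be proportional to $\mu(w,S)/(wS)$. For each seed, each seller $i$ and each $\theta_{-i}$, the lemma gives $\E_{\theta_i\sim F}[p_i]\le(1/R+\eta)\,\E_{\theta_i\sim F}[B_i]$. Average over the seed and $\theta_{-i}$, and sum over $i$.

\textbf{Part 2:} Suppose that the revenue share is $\alpha>0$. Fix types for the sellers other than seller~1 whose budgets sum to at most $\eta\in(0,\alpha s)$. Seller~1 then pays $p(w,S)\ge\alpha wS-\eta$ whenever $S\le s$. Let $z_0=z(1,s)$, so that $s\ge z_0\ge p(1,s)\ge\alpha s-\eta>0$. Apply~\eqref{eq:tax} to the types $(H,z_0)$ and $(1,s)$ to get
\[
\alpha Hz_0-\eta\le p(H,z_0)\le P(z_0)\le z_0 .
\]
Thus $\alpha H\le1+\eta/(\alpha s-\eta)$. Now let $\eta\to0$.
\end{proof}

\subsection{Revenue versus the Platform Objective}

For indifferent sellers, LPA achieves revenue share $1$ and objective share $1$ together. For thrifty sellers, the two shares compete. The mixture used by STA is optimal in the worst market, up to the gap between $R$ and $R+0.2$.

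\begin{theorem}\label{thm:obj}
In the unit market, a randomized cost-proof mechanism with revenue share $\alpha$ and objective share $\lambda$ satisfies $\lambda+\alpha R\le1$. If the mechanism is deterministic, then $\alpha\lambda=0$.
\end{theorem}

\begin{proof}
In this market $\UE=x_1\le1$, and LPA sets $x_1=1$. Fix $\eta\in(0,1)$ and take $\mu$ from Lemma~\ref{lem:grid} with $s=\eta$. Let $s_0$ be the least stock in its support. Consider the type $\theta_0=(1,\eta s_0)$, and let $G$ be the event, over the seed, that $x(\theta_0)\ge\eta$.

At $\theta_0$, the liquid welfare is at most $\eta$, the expected user experience is at most $\eta+\Pr[G]$, and $\OBJ^{\LPA}\ge1$. Hence $\Pr[G]\ge\lambda-2\eta$.

On $G$, every type $(w,S)$ in the support of $\mu$ can sell out by imitating $\theta_0$. By~\eqref{eq:tax}, she pays at most $P(\eta)\le p(\theta_0)\le\eta s_0\le\eta wS$. Outside $G$, we apply Lemma~\ref{lem:grid}. Since LPA collects $wS$ from each of these types,
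\[
\alpha\le\eta+(1-\Pr[G])(1/R+\eta).
\]
Letting $\eta\to0$ gives $\alpha\le(1-\lambda)/R$. If the mechanism is deterministic and $\lambda>0$, then $\Pr[G]=1$ for every $\eta<\lambda/2$, and so $\alpha=0$.
\end{proof}

This proof uses the convention of~\cite{Li25} that impressions count toward user experience even after the stock is sold. The next theorem does not involve user experience, and it shows that the same trade-off holds asymptotically for liquid welfare alone.

\begin{theorem}\label{thm:lw}
In every regular market, a randomized cost-proof mechanism with revenue share $\alpha>0$ and liquid welfare share $\lambda$ satisfies $\alpha\ln(\alpha H)\le2(1-\lambda)$.
\end{theorem}

For $\lambda=1$ this gives $\alpha\le1/H$, even with randomization. For fixed $\lambda<1$ it gives $\alpha\le(2+o(1))(1-\lambda)/\ln H$ as $H\to\infty$. Theorem~\ref{thm:upper} matches both bounds.

\begin{proof}
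We may assume $\alpha>1/H$. Use the grid and notation of Lemma~\ref{lem:grid} for seller~1, with $s=\min_ix_i(0)$ and a fixed seed. We need the following inequality, which is proved at the end. For every $l$,
\begin{equation}\label{eq:run}
\sum_{k=1}^N\Bigl(\min\Bigl\{1,\frac{\pi_k}{w_l}\Bigr\}+g_{0,k}\Bigr)\le N\Bigl(1+\frac{\rho^2}{w_l}\Bigr)+\frac1\delta .
\end{equation}
Combining~\eqref{eq:basic},~\eqref{eq:in},~\eqref{eq:out} and~\eqref{eq:run} gives
\[
\frac1N\sum_{k=1}^N\Bigl(\sum_{j\ge l}\nu_jr_{j,k}+\frac{2z(1,S_k)}{S_k}\Bigr)\le2+\delta+\frac{\rho^2}{w_l}+\frac{J+1+1/\delta}N .
\]
Fix the other sellers' budgets so that they sum to at most $\eta\in(0,1)$ times the least grid stock. The two shares then imply $\E[r_{j,k}]\ge\alpha-\eta$ and $\E[z(1,S_k)]/S_k\ge\lambda-\eta$ for $k\le N$. Take expectations over the seed, let $\eta\to0$, and then let $N\to\infty$. We obtain
\[
\alpha\bigl(1+(J-l)\delta\bigr)+2\lambda\le2+\delta+\rho^2/w_l .
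\]
Let $J\to\infty$ and choose $l$ so that $w_l\to1/\alpha$. Then $(J-l)\delta\to\ln(\alpha H)$ and the right side tends to $2+\alpha$, which proves the theorem.

It remains to prove~\eqref{eq:run}. An index with $\pi_k\le\rho$ contributes at most $1+\rho/w_l$. Split the other indices in $\{1,\dots,N\}$ into maximal runs $k_1,\dots,k_2$ of consecutive integers. Within a run $\rho w_0<\pi_k$, so $g_{0,k+1}=g_{0,k}/\rho$. Hence $g_{0,k_1+h}\le\rho^{-h}$ for $0\le h\le k_2-k_1$.

If $k_2=N$, the run contributes at most its length plus $\sum_{h\ge0}\rho^{-h}=1/\delta$. If $k_2<N$, then $\pi_{k_2+1}\le\rho$. Monotonicity of $P$ gives $\pi_k\le\rho\pi_{k+1}$, and so $\pi_{k_2-h}\le\rho^{h+2}$. Since $u+u'\le1+uu'$ for $u,u'\in[0,1]$,
\[
\min\{1,\pi_{k_2-h}/w_l\}+g_{0,k_1+h}\le1+\rho^2/w_l .
\]
Summing over $h$, and then over all runs and remaining indices, proves~\eqref{eq:run}.
\end{proof}

\section{Scope of the Lower Bounds}

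A platform could try to escape these bounds by learning more about its sellers or by weakening truthfulness. We examine both options.

\subsection{Restricted Type Sets}

Suppose that all types and reports lie in a known nonempty set $\Theta\subseteq\Theta_H$. Its \emph{depth} $d$ is the largest length of a sequence in $\Theta$ in which each type has at least twice the stock and at most half the budget of the one before. Such a sequence repeats the conflict of Example~\ref{ex:two} at several scales. Up to a constant factor, it is the only obstacle to revenue.

\begin{theorem}\label{thm:depth}
Let $\Theta$ have depth $d$.
\begin{enumerate}
\item In some regular market, every randomized cost-proof mechanism on $\Theta$ has revenue share at most $4/d$.
\item In every regular market, some randomized truthful mechanism on $\Theta$ has revenue share $1/(16d+2)$.
\end{enumerate}
\end{theorem}

In particular, if any one of the budget, the stock and the ROI target is known up to a factor $C$, then $d\le1+\log_2C$. The revenue loss is then $O(1+\log C)$, regardless of the other two parameters.

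\begin{proof}
\textbf{Part 1:} Let $\theta^1,\dots,\theta^d$ be such a sequence, with stocks $S^k$ and budgets $B^k$. Modify the unit market by setting $v_1\equiv S^d$, so that LPA collects $B^k$ from $\theta^k$. Fix a seed, and let $P$ be the induced price over reports in $\Theta$. It satisfies~\eqref{eq:tax} as before. Let $l$ be the last index with $P(S^l)\le B^l$, or $0$ if there is none.

For $k\le l$, we have $p(\theta^k)\le P(S^l)\le B^l\le2^{k-l}B^k$. For $k>l$, we have $P(z(\theta^k))\le B^k\le B^{l+1}<P(S^{l+1})$. This forces $z(\theta^k)<S^{l+1}$, and so $p(\theta^k)/B^k\le z(\theta^k)/S^k\le2^{l+1-k}$. Together these give $\sum_kp(\theta^k)/B^k\le4$. Taking expectations over the seed proves the claim.

\textbf{Part 2:} We construct $2d$ tariffs for sellers who sell out under LPA, and one tariff for those who do not.

Place each type in the cell $(j,k)=(\lfloor\log_2S\rfloor,\lfloor\log_2B\rfloor)$. Order the occupied cells by setting $(j,k)\prec(j',k')$ when $j<j'$ and $k>k'$. Picking a type from every other cell of a chain gives a sequence as in the definition of depth. Hence chains have at most $2d$ cells. As in Mirsky's theorem~\cite{Mirsky}, group the cells by the length of the longest chain that ends in them. This gives $2d$ antichains, some possibly empty.

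Fix one antichain. For each $j$ it has finitely many cells $(j,k)$, because rates lie in $[1,H]$. Assign them quantities $\zeta_{j,k}\in(2^{j-1},2^j]$ that increase strictly with $k$, and set $P(\zeta_{j,k})=2^{k-2}$. Within an antichain, $j<j'$ implies $k\le k'$, so these prices are nondecreasing in the quantity. A type in cell $(j,k)$ has $w>2^{k-j-1}$, and therefore
\[
\zeta_{j,k}\le S,\qquad B/8<P(\zeta_{j,k})<w\zeta_{j,k}\le H\zeta_{j,k}.
\]
Interpolate linearly with $P(0)=0$, and keep $P$ constant after the last point if there is one. This is a tariff. By Lemma~\ref{lem:truthful}, a seller whose cell is in this antichain and who has $y_i=S_i$ pays at least $w_iy_i/8$.

For the last tariff, let $X$ be the seller's supply curve and put $\tilde X(w)=X(w)(H+w)/(2H)$. This function is continuous, and strictly increasing where it is positive. Let $\tilde c(z)=\min\{w\in[0,H]:\tilde X(w)\ge z\}$ for $z\le X(H)$, and $\tilde c(z)=H$ for larger $z$. Then $P(z)=z\tilde c(z)$ is a tariff that depends only on $\theta_{-i}$. If $y_i=X(w_i)$, the quantity $z=\tilde X(w_i)$ lies in $[y_i/2,y_i]$ and has $P(z)=w_iz$. So the seller pays at least $w_iy_i/2$.

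Run the tariff auction with each antichain tariff with probability $8/(16d+2)$, and with the last tariff with probability $2/(16d+2)$. Every seller has $y_i=S_i$ or $y_i=X(w_i)$, so she pays at least $w_iy_i/(16d+2)$ in expectation.
\end{proof}

\subsection{Truthfulness in Expectation}\label{sec:lottery}

Now suppose that the seed is hidden and that sellers evaluate lotteries over whole campaigns. A seller rejects any lottery that may give an unacceptable outcome. We consider two ways to rank the other lotteries. A thrifty seller compares $\E[z]$ first and $\E[p]$ second. A seller with \emph{payment weight} $\gamma\in(0,1]$ maximizes $\E[wz-\gamma p]$, as in the hybrid model of~\cite{BDMMZ21}.

\begin{proposition}
For mechanisms that are truthful in expectation, the following hold.
\begin{enumerate}
\item For thrifty sellers and any $\eta\in(0,1)$, every regular market admits such a mechanism with revenue share and objective share $1-\eta$.
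\item For payment weight $\gamma$, every such mechanism in the unit market has revenue share at most $1/(1+\gamma\ln H)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part 1:} Fix a strictly increasing function $\varphi:[0,\infty)\to(1-\eta,1)$ and run LPA. A seller whose LPA payment is $p$ keeps her outcome with probability $\varphi(p)$. Otherwise she gets no traffic and pays nothing. Both shares are immediate.

Consider a type $(w,S)$ with truthful realized sales $y$ and payment $p=wy$. Let a report $(w',S')$ give an acceptable LPA outcome $(x',p')$, and put $z'=\min\{S,x'\}$. If $x'>X(w)$, then Lemma~\ref{lem:supply} gives $w'>w$ and $p'=w'x'$, which is unacceptable. Hence $z'\le y$ and $p'\le wz'\le p$. If $p'<p$, the misreport strictly lowers her expected realized sales. If $p'=p$, it does not raise them and leaves her expected payment unchanged.

\textbf{Part 2:} This is the usual envelope argument~\cite{Myerson}. Fix $S=1$. Let $z(w)$ and $p(w)$ be the expected realized sales and payment, and let $U(w)=wz(w)-\gamma p(w)$. A revenue share $\alpha$ means $p(w)\ge\alpha w$. Reporting $w'<w$ gives acceptable outcomes, so $U(w)\ge U(w')+(w-w')z(w')$. Substituting $z(w')\ge U(w')/w'+\gamma\alpha$ yields
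\[
\frac{U(w)}w\ge\frac{U(w')}{w'}+\gamma\alpha\Bigl(1-\frac{w'}w\Bigr).
\]
Summing along finer and finer geometric grids gives $U(H)/H\ge U(1)+\gamma\alpha\ln H$. We also have $U(1)\ge(1-\gamma)p(1)\ge(1-\gamma)\alpha$ and $U(H)/H\le1-\gamma\alpha$. The claim follows.
\end{proof}

\section{Conclusion}

LPA's combination of optimality, full extraction and truthfulness depends on sold-out sellers being indifferent to their bills. If they break ties toward lower payments, then in every regular market deterministic truthful mechanisms lose a worst-case revenue factor of $H$. Universally truthful mechanisms lose $\frac12\ln H+O(1)$, and in the worst market their revenue share trades off linearly against their objective share. The loss comes from types with small stocks and large budgets that can imitate types with large stocks and small budgets. Two questions remain open. One is the exact additive term, which we have placed between $1$ and $1.2$. The other is the optimal in-expectation guarantee for competing sellers with a positive payment weight.

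\end{document}
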